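\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact almost sure accuracy of the poissonisation in the infinite occupancy scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the almost sure size of the poissonisation error for the number of cells with at least $k$, or exactly $k$, balls. Here $k$ is fixed and the cell probabilities $p_1\ge p_2\ge\dots>0$ are arbitrary. The upper limit of the error is the least positive integer $r$ with $\sum_i (i\sqrt{p_i})^r<\infty$, and is infinite if there is no such $r$. For every non-decreasing normalisation tending to infinity, a series test gives the upper and lower limits of the normalised error. Under regular variation this yields explicit rates with exact constants.
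\end{abstract}

\section{Introduction}

Balls are allocated one at a time among cells $1,2,\dots$. The chosen cells $X_1,X_2,\dots$ are independent, with $\PP(X_j=i)=p_i$, where $p_1\ge p_2\ge\dots>0$ and $\sum_i p_i=1$. Write $J_i(n)$ for the content of cell $i$ after $n$ allocations, and put
\[
R^*_{n,k}=\sum_{i=1}^\infty \II(J_i(n)\ge k),\qquad
R_{n,k}=\sum_{i=1}^\infty \II(J_i(n)=k),\qquad k\ge1 .
\]
Poissonisation replaces $n$ by $P(n)$, where $P$ is a unit rate Poisson process independent of $(X_j)$. Its advantage is that the $J_i(P(t))$, $i\ge1$, are independent Poisson processes with rates $p_i$. We study the error made by this replacement. Throughout, $k$ is fixed, $Q_n$ stands for either $R^*_{n,k}$ or $R_{n,k}$, and
\[
D_n=Q_{P(n)}-Q_n .
\]

Karlin (1967) used poissonisation to prove central limit theorems when the function $\alpha(x)=\#\{i: p_i\ge 1/x\}$ satisfies
\begin{equation}\label{reg}
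\alpha(x)=x^\theta L(x),\qquad \theta\in[0,1],\quad L \text{ slowly varying at infinity}.
\end{equation}
He also found the asymptotics of $\Phi_k(t)=\EE R_{P(t),k}$ as $t\to\infty$:
\begin{equation}\label{karlin}
\Phi_k(t)\sim
\begin{cases}
\theta\,\Gamma(k-\theta)\,\alpha(t)/k!, & \theta\in(0,1), \text{ or } \theta=1,\ k\ge2;\\
tL^*(t), & \theta=1,\ k=1 .
\end{cases}
\end{equation}
Here $L^*(t)=\int_0^\infty y^{-1}e^{-1/y}L(ty)\,dy$ varies slowly, $L^*(t)\to0$ and $L(t)=o(L^*(t))$. See also the survey by Gnedin, Hansen and Pitman (2007).

Barbour and Gnedin (2009) compared the fixed-size and the poissonised counts in total variation. Ben-Hamou, Boucheron and Ohannessian (2017) proved concentration inequalities for the counts and for the missing mass.

Chebunin (2017), whose work is the closest to ours, bounded $D_n$ almost surely. His Theorem~1 states that, under (\ref{reg}), $b_nD_n\to0$ a.s. for
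\begin{equation}\label{old}
b_n=
\begin{cases}
(nL^*(n)\ln\ln n)^{-1/2}, & \theta=1,\ k=1;\\
(nL(n)\ln\ln n)^{-1/2}, & \theta=1,\ k\ge2;\\
o\big(1/\max\{n^{\theta-1/2}L(n)\ln\ln n,\ \ln n\}\big), & \theta<1 .
\end{cases}
\end{equation}

Buraczewski, Iksanov and Kotelnikova (2025) and Iksanov and Kotelnikova (2024) proved laws of the iterated and single logarithm for the centred counts, in both versions of the scheme. They assume (\ref{reg}), with further conditions at the endpoints of the range of $\theta$. These laws describe $Q_n$ and $Q_{P(n)}$ separately and do not determine the size of their difference.

Derbazi, Gnedin and Marynych (2023) obtained a local Poisson approximation, in distribution, for the times at which cells receive their $k$th ball. They observed that $\Phi_k(t)\approx\sqrt t$ is the threshold for a direct coupling of these point processes in the two versions of the scheme.

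To our knowledge, the exact almost sure order of $D_n$ has not been found before, even under (\ref{reg}). We determine it, with the constant, for all $(p_i)$. Let $\inf\emptyset=\infty$ and
\[
\rho=\inf\Big\{r\in\{1,2,\dots\}:\ \sum_{i=1}^\infty (i\sqrt{p_i})^r<\infty\Big\}.
\]
Put $m_k(t)=k\Phi_k(t)/t$ and
\[
u_n=m_k(n),\qquad
d_n=\begin{cases}0,& Q_n=R^*_{n,k};\\ m_{k+1}(n),& Q_n=R_{n,k}.\end{cases}
\]
These are the mean rates of upward and downward jumps of $Q_{P(t)}$ at $t=n$. Let $v_n=u_n+d_n$, $g_n=u_n-d_n$ and $T_n=\frac12\ln n$. For $n\ge2$ and $y>0$ define
\begin{equation}\label{H}
\psi_n(s)=v_n(\cosh s-1)+|g_n|\sinh s,\qquad
H_n(y)=\inf_{s>0}\frac{y\psi_n(s)+T_n}{s}.
\end{equation}
The function $H_n$ is an increasing bijection of $(0,\infty)$ (see Section~2), and $\ell_n$ denotes its inverse.

We call a positive sequence $x_n\to\infty$ \emph{admissible} if
\[
\max_{n-t_n\le a\le n}x_a\le(1+o(1))\,x_n\quad\text{whenever}\quad 0\le t_n=o(n).
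\]
A positive sequence tending to infinity is admissible if it is non-decreasing or regularly varying. With $I_j=\{n: 2^j\le n<2^{j+1}\}$, set
\[
\Sigma(c)=\sum_{j=2}^\infty\ \max_{n\in I_j}\ \exp\Big\{-\frac{\ell_n(cx_n)^2}{2n}\Big\},\qquad c>0 .
\]
A formula containing $\pm D_n$ is asserted for each of the two signs.

\begin{Theorem}
For arbitrary $(p_i)$ and any fixed $k\ge1$, the following hold.

{\rm(i)} Almost surely, $\limsup_{n\to\infty}(\pm D_n)=\rho$.

{\rm(ii)} For every admissible sequence $(x_n)$,
\[
\limsup_{n\to\infty}\frac{\pm D_n}{x_n}=\inf\{c>0:\ \Sigma(c)<\infty\}\quad\text{a.s.}
\]

{\rm(iii)} If $\rho=\infty$, there is a non-random non-decreasing sequence $x_n\to\infty$ such that $\limsup_{n\to\infty}(\pm D_n/x_n)=1$ a.s.
\end{Theorem}

The value in (i) is the same for all $k$ and for both statistics. The theorem also identifies all positive non-increasing sequences that can replace (\ref{old}): for such a sequence, $b_nD_n\to0$ a.s. if and only if $b_n\to0$ and, with $x_n=1/b_n$, $\Sigma(c)<\infty$ for every $c>0$. Under regular variation the answer is explicit.

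\begin{Corollary}
Let (\ref{reg}) hold.

{\rm(i)} If $\theta<1/2$ and $r=1/(1-2\theta)$, then almost surely
\[
\limsup_{n\to\infty}(\pm D_n)=
\begin{cases}
r-1, & \text{if } r\in\{2,3,\dots\} \text{ and } \int_1^\infty t^{-1}L(t)^r\,dt<\infty;\\
\lfloor r\rfloor, & \text{otherwise}.
\end{cases}
\]

{\rm(ii)} If $\theta\ge1/2$ and $x_n=H_n(\sqrt{2n\ln\ln n})$, then $\limsup_{n\to\infty}(\pm D_n/x_n)=1$ a.s. Moreover, with $\lambda_n=\alpha(n)\sqrt{\ln\ln n}/(\sqrt n\ln n)$,
\[
x_n\sim
\begin{cases}
\gamma\,\Phi_k(n)\sqrt{2n^{-1}\ln\ln n}, & \text{if } \lambda_n\to\infty \text{ (in particular, if $\theta>1/2$)};\\[1mm]
\dfrac{\ln n}{2\ln(1/\lambda_n)}, & \text{if } \lambda_n\to0 .
\end{cases}
\]
Here $\gamma=k$ for $Q_n=R^*_{n,k}$, and $\gamma=\theta$ for $Q_n=R_{n,k}$.
\end{Corollary}

Thus, for $\theta<1/2$, the order $\ln n$ given by (\ref{old}) is replaced by an exact integer. For $1/2<\theta<1$ the gain over (\ref{old}) is a factor $\sqrt{\ln\ln n}$. For $\theta=1$ it is $L^*(n)^{-1/2}$ if $k=1$ and $L(n)^{-1/2}$ if $k\ge2$. As examples, $\limsup|D_n|=1$ a.s. for geometric probabilities, and $\limsup|D_n|=3$ a.s. if $p_i\sim Ci^{-3}$. If $p_i\sim Ci^{-2}$, then
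\[
\limsup_{n\to\infty}\frac{|D_n|\ln\ln n}{\ln n}=\frac12\quad\text{a.s.}
\]

\begin{Remark}
The error $D_n$ is an increment of $Q$ over a window of length $|P(n)-n|$. About $\sqrt n$ disjoint windows of this length fit near $n$, which explains $T_n$ in (\ref{H}). Normalising increments by an inverse large deviation rate goes back to Erd\H os and R\'enyi (1970); see also Cs\"org\H o and Steinebach (1981). The idea of first making the windows long, and then looking for an extreme increment among them, is familiar from Bahadur--Kiefer theory (Kiefer (1970), Deheuvels and Mason (1990)). In our setting the summands are dependent, and their rates may be very irregular in $n$.
\end{Remark}

Theorem~1 is proved in Section~2 and Corollary~1 in Section~3. The proofs of Lemmas 1--5 are collected in the Appendix.

\section{Proof of Theorem 1}

Below, $\eps,\delta\in(0,1/4)$ are fixed numbers. Constants may depend on them, on $k$ and on $(p_i)$. Put
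\[
W(t)=P(t)-t,\qquad N_n=\lfloor\sqrt n\ln n\rfloor,\qquad \sigma_n=v_n^{1/2}n^{1/4}.
\]

We use three classical inequalities. If $Z$ is binomial with mean $\mu$ and $r\ge1$ is an integer, then
\begin{equation}\label{bin}
\PP(Z\ge r)\le\mu^r/r!\le(e\mu/r)^r .
\end{equation}
If $Z$ is a finite or infinite sum of independent centred variables, bounded by $b$ in absolute value and with total variance at most $V$, then Bernstein's inequality gives
\begin{equation}\label{bern}
\PP(|Z|>z)\le2\exp\Big\{-\frac{z^2}{2V+2bz/3}\Big\}.
\end{equation}
Its maximal form for the Poisson process is
\begin{equation}\label{max}
\PP\Big(\sup_{s\le t}|W(s)|>z\Big)\le2\exp\Big\{-\frac{z^2}{2t+2z/3}\Big\}.
\end{equation}
Also, for non-random integers $n_j\to\infty$ and Borel sets $C_j$, the event $\{W(n_j)\in C_j \text{ infinitely often}\}$ has probability $0$ or $1$ by the Hewitt--Savage law.

The following variant of the law of the iterated logarithm is proved by standard arguments.

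\begin{Proposition}
Let $\mathcal J$ be an infinite set of positive integers, and let $1\le w_j\le2\sqrt{\ln j}$ for all large $j\in\mathcal J$.

{\rm(a)} If $\sum_{j\in\mathcal J}e^{-w_j^2/2}<\infty$, then a.s. $|W(n)|\le(1+\eps)w_j\sqrt n$ for all large $j\in\mathcal J$ and all $n\in I_j$.

{\rm(b)} Suppose the series diverges, and let $n_j\in I_j$ and $\eta_j\in\{-1,1\}$ be non-random. Then a.s., for infinitely many $j\in\mathcal J$,
\[
\eta_jW(t)\ge(1-2\eps)w_j\sqrt{n_j}\quad\text{for all } t\in[n_j-n_j^{1-\delta},n_j].
\]
\end{Proposition}

\begin{proof}
(a) Take an integer $K$ with $q=2^{1/K}<(1+\eps)^2$, and cover $I_j$ by the intervals $[t/q,t]$, $t=2^jq,\dots,2^jq^K$. For $z=(1+\eps)w_j\sqrt{t/q}=o(t)$ and large $j$, the bound (\ref{max}) is at most $2e^{-w_j^2/2}$. Now apply the Borel--Cantelli lemma.

(b) Take an integer $K\ge2$ with $(1-\eps)(1-2^{1-K})^{-1/2}\le1-\eps/2$. Passing to a residue class modulo $K$ on which the series diverges, we may assume that distinct elements of $\mathcal J$ differ by at least $K$. Let $n_j'$ be the term preceding $n_j$, so that $n_j'\le2^{1-K}n_j$. Put
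\[
E_j=\{\eta_j(W(n_j)-W(n_j'))\ge(1-\eps)w_j\sqrt{n_j}\},\qquad F_j=\{\eta_jW(n_j')\ge0\}.
\]
By Cram\'er's theorem (Petrov (1975), Chapter VIII), $\PP(\pm W(n)\ge z\sqrt n)$ is asymptotic to the standard normal tail at $z$, uniformly in $0\le z\le n^{1/7}$. The normal tail at $(1-\eps/2)w_j$ is at least a constant times $e^{-w_j^2/2}$, so $\sum\PP(E_j)=\infty$. The events $E_j$ are independent, hence infinitely many of them occur a.s.

The event $F_j$ is independent of $(E_i)_{i\ge j}$, and $\PP(F_j)\to1/2$. Splitting according to the last $E_j$ that occurs, we get, for large $j_1$ and any $j_2>j_1$,
\[
\PP\Big(\bigcup_{j_1\le j\le j_2}E_j\cap F_j\Big)\ge\frac13\,\PP\Big(\bigcup_{j_1\le j\le j_2}E_j\Big).
\]
So $\eta_jW(n_j)\ge(1-\eps)w_j\sqrt{n_j}$ infinitely often with probability at least $1/3$, and therefore with probability one. Finally, (\ref{max}) and the Borel--Cantelli lemma show that the oscillation of $W$ on $[n-n^{1-\delta},n]$ is $o(\sqrt n)$ a.s.
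\end{proof}

Next we record some properties of $H_n$. With $f_k(z)=z^{k-1}e^{-z}/(k-1)!$,
\begin{equation}\label{m}
m_k(t)=\sum_{i=1}^\infty p_if_k(tp_i).
\end{equation}
Hence $0<v_n\le1$, and $v_n\to0$ by dominated convergence. The infimum in (\ref{H}) is attained. Since $\psi_n(s)\ge|g_n|s+v_ns^2/2$,
\begin{equation}\label{H1}
H_n(y)\ge y|g_n|+\sqrt{yv_n\ln n}.
\end{equation}
The function $H_n$ is concave, non-decreasing and unbounded, and $H_n(0+)=0$. So it is an increasing bijection of $(0,\infty)$, and
\begin{equation}\label{H2}
H_n(cy)\le cH_n(y),\qquad \ell_n(cx)\ge c\,\ell_n(x)\qquad\text{for } c\ge1 .
\end{equation}
We also have
\begin{equation}\label{H3}
H_n(y)\ge\frac{T_n}{2+\ln^+(T_n/(yv_n))}.
\end{equation}
Indeed, call the denominator $b$. If $s\le b$, then $T_n/s\ge T_n/b$. If $s\ge b$, then $\cosh s-1\ge e^s/3$, and so $y\psi_n(s)/s\ge yv_ne^b/(3b)\ge T_n/b$.

The first lemma supplies the local regularity that replaces (\ref{reg}).

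\begin{Lemma}
{\rm(a)} For large $n$ and $|t-n|\le n/\ln^3n$,
\[
|m_k(t)-m_k(n)|\le C\,\frac{|t-n|\ln^2n}{n}\,\big(m_k(n)+n^{-2}\big).
\]

{\rm(b)} If $n$ is large and $v_n\ge1/n$, then $[n-n^{1-\delta},n]$ contains an interval of length $n^{1-2\delta}$ all of whose integer points $a$ satisfy
\[
H_a(y)\ge(1-\eps)H_n(y)-1,\qquad 0<y\le n .
\]
\end{Lemma}

Let $A_i$ and $B_i$ be the conditional probabilities, given $X_1,\dots,X_{i-1}$, that $Q_i-Q_{i-1}$ equals $1$ and $-1$, respectively.

\begin{Lemma}
On an extended probability space there are independent variables $U_1,U_2,\dots$, uniform on $(0,1)$, such that $(X_i,U_i)_{i\ge1}$ is independent of $P$ and
\[
Q_i-Q_{i-1}=\II(U_i\le A_i)-\II(U_i>1-B_i)\quad\text{a.s.}
\]
Almost surely, for all large $n$ and all $i$ with $|i-n|\le N_n$,
\[
|A_i-u_n|\le\Big(\sqrt{\frac{u_n}{n}}+\frac1n\Big)\ln^5n,\qquad
|B_i-d_n|\le\Big(\sqrt{\frac{d_n}{n}}+\frac1n\Big)\ln^5n .
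\]
\end{Lemma}

For each $n$, put $\xi_{n,i}=\II(U_i\le u_n)-\II(U_i>1-d_n)$. Define a two-sided random walk with i.i.d. steps by
\[
S_n(l)=\sum_{n<i\le n+l}\xi_{n,i}\quad(l\ge0),\qquad
S_n(l)=-\sum_{n+l<i\le n}\xi_{n,i}\quad(-n\le l<0).
\]

\begin{Lemma}
Almost surely, for all large $n$,
\begin{gather}
\max_{|l|\le N_n}|Q_{n+l}-Q_n-S_n(l)|\le40+\sigma_n,\label{appr}\\
\max_{0\le l\le n^{1/2-\eps}}|S_n(l)|\le4/\eps+\sigma_n+n^{1/2-\eps}|g_n| .\label{short}
\end{gather}
\end{Lemma}

The next bound covers the Gaussian and the Poisson ranges of deviations at once.

\begin{Lemma}
Let $Z$ be a sum of $l$ independent variables taking the values $1,-1,0$ with probabilities $\max(u_n,d_n)$, $\min(u_n,d_n)$, $1-v_n$. There is a constant $K$ such that, whenever $n\ge K$, $l\ge\sqrt n/2$ and $H_n(l)\ge K$,
\[
\PP\big(Z\ge(1-2\eps)H_n(l)\big)\ge n^{-1/2+\eps/4}.
\]
\end{Lemma}

For $j\ge1$, let $\nu_j=\#\{i:2^{-j}\le p_i<2^{1-j}\}$ and $\beta_j=\sum_i\min(1,2^jp_i)$.

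\begin{Lemma}
For an integer $r\ge2$, the quantities
\[
\sum_i(i\sqrt{p_i})^{r-1},\qquad
\int_1^\infty\frac{\alpha(t)^r\,dt}{t^{(r+1)/2}},\qquad
\sum_j\frac{\nu_j^r}{2^{j(r-1)/2}},\qquad
\sum_j\frac{\beta_j^r}{2^{j(r-1)/2}}
\]
are either all finite or all infinite.
\end{Lemma}

\begin{proof}[Proof of Theorem 1]
Steps 1 and 2 prove (i) for finite $\rho$. Steps 3 and 4 prove (ii). Step 5 proves (iii), which implies (i) for $\rho=\infty$.

\medskip
\emph{Step 1. If $\rho<\infty$, then a.s. $|D_n|\le\rho$ for all large $n$.}

Let $\widetilde I_j$ be the set of integers in $(2^{j-1},2^{j+2}]$. We have $f_k(z)\le\min(1,k/z)$, and $f_k$ is bounded away from zero on $[1/2,8]$. So (\ref{m}) gives, with some $c_k>0$,
\begin{equation}\label{sand}
c_k2^{-j}\nu_j\le m_k(n)\le2k\,2^{-j}\beta_j,\qquad n\in\widetilde I_j .
\end{equation}
By Lemma~2 with $i=n$, a.s. for large $n$,
\begin{equation}\label{half}
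|A_n-u_n|\le\frac{u_n}2+\frac{\ln^{10}n}{n},\qquad
|B_n-d_n|\le\frac{d_n}2+\frac{\ln^{10}n}{n}.
\end{equation}
Hence, a.s. for large $j$, we have $A_i,B_i\le q_j$ for all $i\in\widetilde I_j$, where $q_j=C2^{-j}(\beta_j+j^{10})$. Lemma~5 with $r=\rho+1$ yields
\begin{equation}\label{conv}
\sum_j2^{j/2}(2^{j/2}q_j)^{\rho+1}<\infty .
\end{equation}

Put $V_j=3\cdot2^{j/2}+\max_{n\le2^{j+1}}|W(n)|$. This variable is independent of $(U_i)$, and $\EE V_j^\rho=O(2^{j\rho/2})$ by (\ref{max}). Mark $i\in\widetilde I_j$ if $U_i\le q_j$ or $U_i>1-q_j$. The expected number of sets of $\rho+1$ marked indices with diameter at most $V_j$ is at most
\[
2^{j+2}\,\EE V_j^\rho\,(2q_j)^{\rho+1},
\]
which is summable by (\ref{conv}). Thus, a.s. for large $j$,
\begin{equation}\label{few}
\begin{gathered}
\text{each subset of $\widetilde I_j$ of diameter at most $V_j$}\\
\text{contains at most $\rho$ indices $i$ with $Q_i\ne Q_{i-1}$.}
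\end{gathered}
\end{equation}
For $n\in I_j$ and large $j$, the integers between $n$ and $P(n)$ form such a subset. Since $|Q_i-Q_{i-1}|\le1$, the claim follows.

\medskip
\emph{Step 2. If $\rho<\infty$, then a.s. $\pm D_n\ge\rho$ infinitely often.}

Call an integer block $(a,a+3h]$ \emph{good} if $\sqrt a/2\le h\le2\sqrt a$, the sequence $Q$ has no downward jump in the block, and it has at least $\rho$ upward jumps in $(a+h,a+2h]$. We first show that a.s. there are infinitely many good blocks. At scale $j$ we use $h=\lfloor2^{j/2}\rfloor$.

Let $\rho=1$. Every cell eventually receives its $k$th ball, so there are infinitely many upward jumps. If one occurs at $i\in I_j$ with $j$ large, then $(i-2h,i+h]$ is good by (\ref{few}).

Let $\rho\ge2$. Put $\mathcal J=\{j:\nu_j\ge j^{11}\}$ and $q_j'=c_k2^{-j}\nu_j/4$. By (\ref{sand}) and (\ref{half}), a.s. $A_i\ge q_j'$ on $\widetilde I_j$ for all large $j\in\mathcal J$. Apply Lemma~5 with $r=\rho$. The indices outside $\mathcal J$ contribute a finite amount to its third quantity, so
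\begin{equation}\label{div}
\sum_{j\in\mathcal J}2^{j/2}(2^{j/2}q_j')^\rho=\infty .
\end{equation}
For each large $j\in\mathcal J$, choose at least $2^{j/2}/4$ disjoint blocks of length $3h$ in $(2^j,2^{j+1}]$. For each block, consider the event that $U_i\le q_j'$ for exactly $\rho$ indices of the middle third, while $q_j'<U_i\le1-q_j$ for all other indices of the block. Its probability is
\[
\binom h\rho(q_j')^\rho(1-q_j'-q_j)^{3h-\rho}\sim\frac{(2^{j/2}q_j')^\rho}{\rho!},
\]
because $q_j'=O(q_j)$ and $hq_j\to0$ by (\ref{conv}). These events are independent. By (\ref{div}), infinitely many of them occur a.s., and all but finitely many of the corresponding blocks are good.

Now condition on $(X_i,U_i)_{i\ge1}$, which does not change the law of $P$, and fix a sequence of good blocks with $a\to\infty$. For a good block,
\begin{align*}
W(a+h)\in[h,2h]\ &\Longrightarrow\ D_{a+h}\ge\rho,\\
W(a+2h)\in[-2h,-h]\ &\Longrightarrow\ D_{a+2h}\le-\rho .
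\end{align*}
By the central limit theorem, the probabilities of the events on the left stay bounded away from zero. So each of them occurs infinitely often with positive probability, and hence with probability one.

\medskip
\emph{Step 3. If $\Sigma(c)<\infty$, then $\limsup|D_n|/x_n\le c$ a.s.}

Put
\[
w_j=\min\Big\{2\sqrt{\ln j},\ \min_{n\in I_j}\frac{\ell_n(cx_n)}{\sqrt n}\Big\}.
\]
Then $\sum e^{-w_j^2/2}<\infty$, and in particular $w_j\ge1$ for large $j$. For $a\in I_j$ let $y_a=w_j\sqrt a$, so that $H_a(y_a)\le cx_a$. By (\ref{H1}), for large $a$,
\begin{equation}\label{small}
\sqrt a\,|g_a|+\sigma_a\sqrt{\ln a}\le cx_a .
\end{equation}

Let $s$ attain the infimum defining $H_a(y_a)$. Then $y_a\psi_a(s)-scx_a\le-T_a$. Also $\EE e^{\pm s\xi_{a,i}}\le1+\psi_a(s)\le e^{\psi_a(s)}$. We apply the maximal inequality to the four positive supermartingales $\exp\{\pm sS_a(\pm l)-l\psi_a(s)\}$, $0\le l\le a$, and obtain
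\[
\PP\Big(\max_{|l|\le(1+3\eps)y_a}|S_a(l)|\ge(1+3\eps)cx_a\Big)\le4e^{-(1+3\eps)T_a}=4a^{-(1+3\eps)/2}.
\]
Let $G_j$ consist of the points $2^j+i\lfloor2^{j(1/2-\eps)}\rfloor$, $i=0,1,\dots$, that lie in $I_j$. There are $O(2^{j(1/2+\eps)})$ of them, so the above probabilities are summable over $a\in\bigcup_jG_j$. Almost surely only finitely many of these events occur.

For $n\in I_j$, let $a$ be the largest point of $G_j$ not exceeding $n$. Then $n-a\le a^{1/2-\eps}$. By Proposition~1(a), a.s. for large $n$,
\[
|P(n)-a|\le(1+\eps)w_j\sqrt n+a^{1/2-\eps}\le(1+3\eps)y_a\le N_a .
\]
Lemma~3 and (\ref{small}) now give
\[
|D_n|\le|S_a(P(n)-a)|+|S_a(n-a)|+80+2\sigma_a\le(1+3\eps)cx_a+o(x_a).
\]
By admissibility, $x_a\le(1+o(1))x_n$. It remains to let $\eps\downarrow0$ along a sequence.

\medskip
\emph{Step 4. If $\Sigma(c)=\infty$ and $\tau\in\{-1,1\}$, then $\limsup\tau D_n/x_n\ge c$ a.s.}

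Let $n_j\in I_j$ attain the maximum in the $j$th term of $\Sigma(c)$, and put
\[
w_j=\max\{1,\ \ell_{n_j}(cx_{n_j})/\sqrt{n_j}\},\qquad \mathcal J=\{j\ge2: w_j\le2\sqrt{\ln j}\}.
\]
The series $\sum e^{-w_j^2/2}$ diverges. Its terms with $j\notin\mathcal J$ are at most $j^{-2}$, so it also diverges over $\mathcal J$.

Take a large $j\in\mathcal J$, and write $n=n_j$, $y=w_j\sqrt n$. Then $H_n(y)\ge cx_n$. This forces $v_n\ge1/n$: otherwise the bound $\psi_n(s)\le v_ne^s$ at $s=\frac14\ln n$ would give $H_n(y)\le3$. So Lemma~1(b) applies, and we use it with $\delta=\eps/16$.

In the interval given by that lemma, take integers spaced $2N_n+1$ apart. For some $\eta_j\in\{-1,1\}$, at least half of them satisfy $\eta_jg_a\ge0$. Let $G_j'$ be the set of these integers. It is non-random and has at least $n^{1/2-3\delta}$ elements. Consider the event
\[
E_j=\{(1-2\eps)y\le\tau\eta_jW(a)\le N_a\ \text{ for all } a\in G_j'\}.
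\]
Almost surely $|W(a)|\le N_a$ for all large $a$. Hence, by Proposition~1(b) with signs $\tau\eta_j$, infinitely many $E_j$ occur a.s.

Condition on $P$, suppose that $E_j$ occurs, and write $l_a=|W(a)|$. The variables $\tau S_a(W(a))$, $a\in G_j'$, involve disjoint sets of the $U_i$, so they are independent. Since $W(a)$ has sign $\tau\eta_j$, the variable $\tau S_a(W(a))$ is a sum of $l_a$ terms $\eta_j\xi_{a,i}$. These terms have the law described in Lemma~4, with $a$ in place of $n$. Furthermore, $l_a\ge\sqrt a/2$, and by (\ref{H2}) and Lemma~1(b),
\begin{equation}\label{level}
H_a(l_a)\ge(1-2\eps)H_a(y)\ge(1-2\eps)\big((1-\eps)cx_n-1\big)\ge(1-3\eps)cx_n .
\end{equation}
Lemma~4 therefore gives, for large $j\in\mathcal J$,
\begin{multline*}
\PP\big(E_j\cap\{\tau S_a(W(a))<(1-2\eps)H_a(l_a)\text{ for all }a\in G_j'\}\big)\\
\le\big(1-n^{-1/2+\eps/4}\big)^{n^{1/2-3\delta}}\le\exp\{-2^{j\delta}\}.
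\end{multline*}
This bound is summable. So a.s., for infinitely many $j$, the event $E_j$ occurs and some $a\in G_j'$ satisfies $\tau S_a(W(a))\ge(1-2\eps)H_a(l_a)$. By (\ref{H1}) and (\ref{level}), $40+\sigma_a=o(H_a(l_a))$. For these $a$ and large $j$, (\ref{appr}) and (\ref{level}) imply
\[
\tau D_a\ge(1-3\eps)^2cx_{n_j}\ge(1-3\eps)^2c\,(1-o(1))\,x_a,
\]
where the last inequality uses admissibility. Letting $\eps\downarrow0$ proves the claim. Steps 3 and 4 together give (ii).

\medskip
\emph{Step 5. Proof of} (iii).

Let $\rho=\infty$. For every $\delta$ we have $\nu_j\ge2^{j(1/2-\delta)}$ infinitely often, since otherwise the third quantity in Lemma~5 would be finite for $r>1/(2\delta)$. For such $j$ and $n=2^j$, (\ref{sand}) gives $\sqrt n\,v_n\ge c_kn^{-\delta}$. Then (\ref{H3}) gives $\limsup H_n(\sqrt n)\ge1/(2\delta)$. As $\delta$ is arbitrary, the sequence $H_n(\sqrt n)$ is unbounded.

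For $j=2,3,\dots$ define in turn
\begin{gather*}
\omega_j=1+\Big\lfloor\sum_{2\le i<j}e^{-w_i^2/2}\Big\rfloor,\qquad
x_n=\max_{2\le a\le n}H_a(\omega_j\sqrt a)\quad(n\in I_j),\\
w_j=\min_{n\in I_j}\ell_n(x_n)/\sqrt n .
\end{gather*}
Then $x_n$ is non-decreasing, $x_n\to\infty$, $w_j\ge\omega_j$, and $\Sigma(1)=\sum e^{-w_j^2/2}$.

Suppose $\Sigma(1)<\infty$. Then $\omega_j$ equals a constant $\omega$ for large $j$. The unbounded sequence $H_n(\omega\sqrt n)$ equals its running maximum infinitely often, so $w_j=\omega$ infinitely often. This contradicts $\Sigma(1)<\infty$. Hence $\Sigma(1)=\infty$, and so $\Sigma(c)=\infty$ for all $c\le1$.

By the definition of $\omega_j$, the terms $e^{-w_j^2/2}$ with a given value of $\omega_j$ add up to at most $2$. Thus, for $c>1$, (\ref{H2}) yields
\[
\Sigma(c)\le\sum_je^{-w_j^2/2}e^{-(c^2-1)\omega_j^2/2}\le2\sum_{i=1}^\infty e^{-(c^2-1)i^2/2}<\infty .
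\]
Now (iii) follows from (ii).
\end{proof}

\section{Proof of Corollary 1}

(i) Let $q\ge2$ be an integer. By Lemma~5, $\sum_i(i\sqrt{p_i})^{q-1}$ is finite if and only if
\[
\int_1^\infty t^{-1+(1-q/r)/2}L(t)^q\,dt<\infty .
\]
This holds for $q>r$ and fails for $q<r$. For $q=r$ it is the integral condition in the statement. The least $q\ge2$ for which it holds is $\rho+1$, so Theorem~1(i) gives the result.

\medskip
(ii) By (\ref{karlin}), $m_k$ is regularly varying with index $\theta-1$, and $m_{k+1}(n)/m_k(n)\to1-\theta/k$. Consequently,
\[
g_n\sim\gamma\,\Phi_k(n)/n,
\]
and $v_n/g_n$ has a finite positive limit. Put $y_n=\sqrt{2n\ln\ln n}$.

If $a\sim n$, then $y_a\sim y_n$, $v_a\sim v_n$, $g_a\sim g_n$ and $T_a\sim T_n$. Hence $x_a\sim x_n$ by (\ref{H}). As $\theta\ge1/2$, we have $y_nv_n\ge n^{-o(1)}$, so $x_n\to\infty$ by (\ref{H3}). The sequence $(x_n)$ is therefore admissible. Since $\ell_n(x_n)=y_n$, using (\ref{H2}) we find
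\[
\Sigma(1)=\sum_{j\ge2}\frac1{j\ln2}=\infty,\qquad
\Sigma(c)\le\sum_{j\ge2}(j\ln2)^{-c^2}<\infty\quad(c>1).
\]
The first assertion follows from Theorem~1(ii).

Let $\lambda_n\to\infty$. Then $y_nv_n/T_n\to\infty$ by (\ref{karlin}). For $s\le1$ we have $\psi_n(s)\le|g_n|s+v_ns^2$. Taking $s=(T_n/(y_nv_n))^{1/2}$ in (\ref{H}) and using (\ref{H1}), we obtain, for large $n$,
\[
y_ng_n\le x_n\le y_ng_n+2\sqrt{y_nv_nT_n}=(1+o(1))\,y_ng_n .
\]

Let $\lambda_n\to0$. Then $\theta=1/2$, and $b=\ln(T_n/(y_nv_n))\sim\ln(1/\lambda_n)\to\infty$. Take $s=b-\ln b$ in (\ref{H}) and use $\psi_n(s)\le v_ne^s$. Together with (\ref{H3}), this gives
\[
\frac{T_n}{b+2}\le x_n\le\frac{T_n(1+1/b)}{b-\ln b}.
\]
Both sides are asymptotic to $\ln n/(2\ln(1/\lambda_n))$. \qed

\section*{Appendix}

\begin{proof}[Proof of Lemma 1]
(a) By (\ref{m}), $tm_k'(t)=\sum_ip_i(k-1-tp_i)f_k(tp_i)$. Let $t\in[n/2,2n]$ with $n$ large. In absolute value, the terms with $tp_i\le\ln^2n$ contribute at most $(k+\ln^2n)m_k(t)$. The others contribute at most $\sup_{z>\ln^2n}(k+z)f_k(z)\le n^{-2}$. Hence
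\[
\Big|\frac{d}{dt}\ln\big(m_k(t)+n^{-2}\big)\Big|\le\frac{C\ln^2n}{n},
\]
and integration gives (a).

(b) The difficulty is that $g_n$ may be much smaller than $v_n$, so (a) does not control its relative change. Let $g(t)$ be $m_k(t)$ or $m_k(t)-m_{k+1}(t)$, so that $g(n)=g_n$. Fix an integer $r\ge3/\delta$. The functions $z^rf_k^{(r)}(z)$ and $z^rf_{k+1}^{(r)}(z)$ are bounded, so $|g^{(r)}(t)|\le Ct^{-r}$ by (\ref{m}). Let $\Pi$ be the Taylor polynomial of $g$ at $n$ of order $r-1$. On $\Delta=[n-n^{1-\delta},n]$ we then have $|g-\Pi|=O(n^{-3})$.

A.~A.~Markov's inequality says that a polynomial of degree at most $r$, bounded by $1$ in absolute value on $[-1,1]$, has derivative at most $r^2$ in absolute value there. After rescaling,
\[
\max_\Delta|\Pi'|\le2r^2n^{\delta-1}\max_\Delta|\Pi| .
\]
Take a subinterval of $\Delta$ of length $n^{1-2\delta}$ containing a maximum point of $|\Pi|$. On it, $|\Pi|\ge(1-2r^2n^{-\delta})|\Pi(n)|$. So, for large $n$, its integer points $a$ satisfy
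\[
|g_a|\ge(1-\eps)|g_n|-n^{-2}.
\]
By (a) and $v_n\ge1/n$, they also satisfy $v_a\ge(1-\eps)v_n+n^{-2}$. Since $\sinh s\le\cosh s-1+s$, it follows that
\[
\psi_a(s)\ge(1-\eps)\psi_n(s)-n^{-2}s,\qquad s>0 .
\]
As $T_a\ge(1-\eps)T_n$, we conclude that $H_a(y)\ge(1-\eps)H_n(y)-yn^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Take i.i.d. variables $\zeta_i$, uniform on $(0,1)$ and independent of $((X_i),P)$. According as $Q_i-Q_{i-1}$ is $1$, $0$ or $-1$, let $U_i$ be the image of $\zeta_i$ under the increasing affine map of $(0,1)$ onto $(0,A_i)$, $(A_i,1-B_i)$ or $(1-B_i,1)$. Given $(X_j,\zeta_j)_{j<i}$, each interval is chosen with probability equal to its length, so $U_i$ is conditionally uniform. This proves the first assertion.

Put $M_{n,k}=\sum_ip_i\II(J_i(n)=k-1)$. Then $A_i=M_{i-1,k}$, while $B_i=0$ for $Q_n=R^*_{n,k}$ and $B_i=M_{i-1,k+1}$ for $Q_n=R_{n,k}$. So it suffices to prove the bound on $A_i$ for every $k$.

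The variable $M_{P(n),k}$ is a sum of independent terms, and its mean is $m_k(n)$. As in Barbour and Gnedin (2009), we treat the popular cells separately. At most $n$ cells have $np_i>\ln^2n$. Their contribution to the mean, and the probability that their contribution to $M_{P(n),k}$ is non-zero, are both at most $n\sup_{z>\ln^2n}f_k(z)=O(n^{-3})$. To the other cells we apply (\ref{bern}) with $b=n^{-1}\ln^2n$, $V=bm_k(n)$ and $z=z_n/2$, where
\[
z_n=\big(\sqrt{m_k(n)/n}+1/n\big)\ln^4n .
\]
Both $z_n^2/V$ and $z_n/b$ are at least $\ln^2n$. Hence
\[
\PP(|M_{P(n),k}-m_k(n)|>z_n)=O(n^{-3}).
\]
Since $\PP(P(n)=n)\sim(2\pi n)^{-1/2}$, conditioning on $P(n)=n$ gives
\[
\PP(|M_{n,k}-m_k(n)|>z_n)=O(n^{-5/2}).
\]
So a.s. $|M_{n,k}-m_k(n)|\le z_n$ for large $n$. By Lemma~1(a) and $m_k\le1$, both $z_{i-1}$ and $|m_k(i-1)-m_k(n)|$ are $O(z_n)$ uniformly in $|i-n|\le N_n$. Therefore a.s. $|A_i-u_n|\le z_n\ln n$ for these $i$ and all large $n$.
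\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $Z$ count the indices $i\in(n-N_n,n+N_n]$ for which $U_i$ lies within distance $(\sqrt{v_n/n}+1/n)\ln^5n$ of $u_n$ or of $1-d_n$. By Lemma~2, a.s. the left side of (\ref{appr}) is at most $2Z$ for large $n$. The variable $Z$ is binomial with mean
\[
\mu\le8\big(\sqrt{v_n}+n^{-1/2}\big)\ln^6n .
\]
Let $n$ be large. If $v_n\le n^{-1/4}$, then $\mu\le n^{-1/10}$, and (\ref{bin}) gives $\PP(Z\ge20)\le n^{-2}$. Otherwise $\sigma_n\ge n^{1/8}$ and $\mu\le16\ln^6n$, and (\ref{bin}) gives $\PP(Z\ge\sigma_n/2)\le n^{-2}$. The Borel--Cantelli lemma proves (\ref{appr}).

For (\ref{short}), suppose first that $\sigma_n^2\le n^{\eps/2}$. The number of non-zero $\xi_{n,i}$ with $n<i\le n+n^{1/2-\eps}$ is binomial with mean at most $n^{-\eps}\sigma_n^2\le n^{-\eps/2}$. By (\ref{bin}), it exceeds $4/\eps$ with probability at most $n^{-2}$. If instead $\sigma_n^2>n^{\eps/2}$, apply (\ref{bern}) with $b=2$ and $V=n^{-\eps}\sigma_n^2$:
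\[
\sum_{0\le l\le n^{1/2-\eps}}\PP(|S_n(l)-lg_n|>\sigma_n)\le2n\exp\{-n^{\eps/4}/4\}.
\]
Both bounds are summable in $n$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
It suffices to prove that the inequality eventually holds along any sequence of pairs $(n,l)$ with $n\to\infty$, $l\ge\sqrt n/2$ and $H_n(l)\to\infty$. We use Cram\'er's change of measure. Write $u=\max(u_n,d_n)$, $d=\min(u_n,d_n)$, $T=(1-\eps)T_n$ and
\[
\psi(s)=\psi_n(s)=u(e^s-1)+d(e^{-s}-1).
\]
The function $s\psi'(s)-\psi(s)=\int_0^st\psi''(t)\,dt$ increases continuously from $0$ to $\infty$. Let $s>0$ be the point where it equals $T/l$, and put
\[
h=l\psi'(s)=\frac{l\psi(s)+T}{s},\qquad \Lambda=lue^s .
\]
Then $h\ge(1-\eps)H_n(l)\to\infty$. Also $h\le\Lambda$, $l\psi(s)\le\Lambda$ and $l\psi''(s)\le2\Lambda$. From $\psi''(t)\ge ue^t$ and $e^{-s}\ge(2-s)/(2+s)$ we get
\begin{equation}\label{Lam}
T\ge\Lambda(s-1+e^{-s})\ge\frac{\Lambda s^2}{2+s}.
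\end{equation}
If $s\ge2$, this gives $\Lambda\le2T/s$. So in all cases
\[
s\le\max(2,2T/h)=o(T),\qquad \psi(s)\le\max(e^2u,T/l)\to0 .
\]
Since $1/s\le h/T$, (\ref{Lam}) also gives
\begin{equation}\label{var}
\Lambda\le2h^2/T+h=o(h^2),\qquad s^2\Lambda\le T(2+s)=o(T^2).
\end{equation}

Under the probability measure with density $e^{sZ}(1+\psi(s))^{-l}$, the sum $Z$ has mean $\mu=h/(1+\psi(s))$ and variance at most $2\Lambda$. By Chebyshev's inequality, this measure gives mass at least $1/2$ to $\{|Z-\mu|\le2\sqrt\Lambda\}$. Using $\ln(1+\psi)\ge\psi/(1+\psi)$ and (\ref{var}), we find
\begin{align*}
\PP(Z\ge\mu-2\sqrt\Lambda)
&\ge\tfrac12\exp\big\{l\ln(1+\psi(s))-s\mu-2s\sqrt\Lambda\big\}\\
&\ge\tfrac12\exp\{-T-o(T)\}=n^{-1/2+\eps/2-o(1)} .
\end{align*}
Finally, $\mu-2\sqrt\Lambda=(1-o(1))h$, which eventually exceeds $(1-2\eps)H_n(l)$.
\end{proof}

\begin{proof}[Proof of Lemma 5]
As $(p_i)$ is non-increasing, $\alpha(t)^r=\sum_i(i^r-(i-1)^r)\II(t\ge1/p_i)$. So the integral equals
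\[
\frac2{r-1}\sum_i\big(i^r-(i-1)^r\big)p_i^{(r-1)/2},
\]
and the first two quantities are finite together. Since $\alpha$ is monotone, the integral is finite if and only if $\sum_j\alpha(2^j)^r2^{-j(r-1)/2}$ is. Moreover, $\nu_j\le\alpha(2^j)\le\beta_j$. It remains to show that the fourth quantity is finite when the third is.

Let $\kappa=(r-1)/(2r)\in(0,1)$. From $\beta_j\le2\sum_l\nu_l\min(1,2^{j-l})$ we obtain
\[
2^{-\kappa j}\beta_j\le2\sum_{l\ge1}2^{-\kappa l}\nu_l\,\min\big\{2^{-\kappa(j-l)},\,2^{(1-\kappa)(j-l)}\big\}.
\]
The right side is the convolution of $(2^{-\kappa l}\nu_l)$ with a summable sequence on $\mathbb Z$. By Young's inequality, its $r$th powers are summable if those of $2^{-\kappa l}\nu_l$ are.
\end{proof}

\bigskip
\footnotesize

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Ben-Hamou, A., Boucheron, S., Ohannessian, M. I.}, 2017. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. Bernoulli 23, 249--287.

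{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2025. Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. Stochastic Process. Appl. 183. arXiv:2306.15027.

{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite occupancy scheme. arXiv:1712.03487.

{\sc Cs\"org\H o, M., Steinebach, J.}, 1981. Improved Erd\H os--R\'enyi and strong approximation laws for increments of partial sums. Ann. Probab. 9, 988--996.

{\sc Deheuvels, P., Mason, D. M.}, 1990. Bahadur--Kiefer-type processes. Ann. Probab. 18, 669--697.

{\sc Derbazi, Z., Gnedin, A., Marynych, A.}, 2023. Records in the infinite occupancy scheme. arXiv:2308.01739.

{\sc Erd\H os, P., R\'enyi, A.}, 1970. On a new law of large numbers. J. Analyse Math. 23, 103--111.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surv. 4, 146--171.

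{\sc Iksanov, A., Kotelnikova, V.}, 2024. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. Mod. Stoch. Theory Appl. 11. arXiv:2310.06087.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Kiefer, J.}, 1970. Deviations between the sample quantile process and the sample df. In: Nonparametric Techniques in Statistical Inference, Cambridge University Press, 299--319.

{\sc Petrov, V. V.}, 1975. Sums of Independent Random Variables. Springer.

\end{document}
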